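# Between the Ellipsoid and Center of Gravity Methods: A Sharp Law for Delayed Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimalist Bayesian framework of Wang (2025), the center of gravity method keeps the full posterior of the optimum, while the ellipsoid method projects it onto an ellipsoid after every query. We ask what happens when the projection is made once every $m$ queries. In dimension $d$, the largest drop in log-volume that can be guaranteed between two projections is

$$\frac d2\log\Big(1+\frac1d\,e^{(2\kappa+o(1))\,m/d}\Big)\qquad\text{as } d\to\infty \text{ and } m/d\to\infty .$$

Here $\kappa\in[0.458,\,0.694]$ is the optimal rate per query of unrestricted cutting-plane methods in high dimension. Thus a delay of $O(d)$ improves the ellipsoid method by at most a constant factor, however the queries are chosen. The query complexity then falls from $d^2$ to $d^{1+o(1)}$, through every intermediate power, as $m$ grows to $(d\log d)/(2\kappa)$. The law is attained by querying under a deliberately shrunken prior. By contrast, querying the posterior mean gains only a constant factor up to delay $\frac12 d\log d$.

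**Keywords:** Convex optimization, ellipsoid method, assumed density filtering, oracle complexity.

## 1 Introduction

Cutting-plane methods locate an optimum by repeatedly discarding a half-space. The center of gravity method (Levin, 1965; Newman, 1965) remembers every cut and needs $O(d\log(1/\varepsilon))$ queries. The ellipsoid method (Shor, 1977; Nemirovski and Yudin, 1983) remembers one ellipsoid and needs $d$ times as many.

Wang (2025) reads both methods as Bayesian procedures with a prior on the optimum alone. The first queries the mean of a generalized posterior. The second is its assumed density filter (Minka, 2001): after each observation, the posterior is replaced by its forward Kullback–Leibler projection onto uniform distributions over ellipsoids.

This reading exposes a parameter that is invisible in the usual presentation. A filter may absorb several observations exactly before it projects. With a delay of $m$ observations, $m=1$ gives the ellipsoid method and $m=\infty$ gives the center of gravity method. *How long must the projection be delayed to recover the lost factor of $d$, and what happens on the way?*

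A natural guess is that a delay of order $d$ suffices, because Vaidya (1996) attains the optimal order while storing only $O(d)$ cuts. We show that this guess is wrong and determine the whole tradeoff.

**Main contributions.** The *cost* of a filter is the coefficient of $\log(1/\varepsilon)$ in its worst-case number of queries.

- (Theory) We prove matching bounds on the progress made between two projections. Let $m_*=(d\log d)/(2\kappa)$. The optimal cost is $\Theta(d^2)$ for $m=O(d)$. For $m\sim\beta m_*$, it is $d^{2-\beta+o(1)}$ if $\beta\le1$, and $(1+o(1))\frac{\beta}{\beta-1}\cdot\frac d\kappa$ if $\beta>1$.

- (Algorithm) These rates are attained by a filter that chooses its queries under a shrunken prior. Its projection can be replaced by a convex program of polynomial size without changing the exponents.

- (Insights) Querying the posterior mean costs at least $d^2/4$ for every $m\le\frac12d\log d$. Carrying $d/2$ cuts past each projection does not rescue delays of order $d$. Projecting onto simplices instead of ellipsoids does, and brings the cost down to $O(d)$.

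**Related work.** Classical refinements of the ellipsoid method use deep, surrogate and parallel cuts; see Bland, Goldfarb and Todd (1981). For long delays, a guarantee follows by combining Grünbaum's (1960) inequality with a bound on the outer volume ratio (John, 1948; Barthe, 1998). That argument gives nothing until $m$ is of order $d\log d$. At $m=10d$, for instance, the standard bounds leave the cost anywhere between order $d$ and order $d^2$. We know of no earlier work that narrows this gap. Zhou (2026) finds the sharp effect of one central cut on the *inscribed* ellipsoid, whereas we study many adaptive cuts and the enclosing one.

Vaidya (1996), Lee, Sidford and Wong (2015), Jiang et al. (2020) and the recent preprint arXiv:2612.37288 obtain near-optimal or optimal query complexity efficiently by maintaining a list of cuts. Our results quantify the loss from periodically replacing such a list by an enclosing ellipsoid. The use of enclosing simplices goes back to Levin (1965) and Yamnitsky and Levin (1982). The sequel by Wang (2026) concerns bandits and does not address our question.

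We borrow a zonotope estimate from Ball (1991), the device of playing independent games on blocks of coordinates from Nemirovski and Yudin (1983), and the central limit theorem of Klartag (2007). Our relaxed projection uses the product constraints of Sturm and Zhang (2003) and Burer and Anstreicher (2013). See Mittal and Hanasusanto (2022) for related relaxations of enclosing ellipsoids.

**Outline.** Section 2 defines delayed filters and the constant $\kappa$. Section 3 presents the algorithm, and Section 4 shows that it is optimal. Section 5 treats three variants. Section 6 lists open questions. Proofs are in the appendices.

**Notation.** We write $B$ or $B^d$ for the Euclidean unit ball, $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1$ for the all-one vector, and $\gamma_d$ for the standard Gaussian measure. A convex body is a compact convex set with nonempty interior. Its *Löwner ellipsoid* is the enclosing ellipsoid of least volume. Logarithms are natural, and $\lesssim$ hides a universal constant. Throughout,

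$$\tau=\frac md,\qquad \kappa_0=\log\frac{e}{e-1}=0.4586\ldots,\qquad F_d(\lambda)=\frac d2\log\Big(1+\frac{\lambda-1}{d}\Big).$$

The function $F_d$ is increasing on $(0,\infty)$ and satisfies $F_d(\lambda)\le(\lambda-1)/2$.

## 2 Preliminaries

### 2.1 Delayed filters

In round $t$, a learner chooses $x_t\in\mathbb R^d$ and an adversary returns $g_t\ne0$. This reveals that the optimum lies in

$$H_t=\{x: g_t^\top(x-x_t)\le0\}.$$

After $m$ rounds, let $P=H_1\cap\dots\cap H_m$. As in Wang (2025), the posterior is the prior restricted to $P$. Function values and the lengths of subgradients are not used.

For a payoff $\Phi(P)$, define

$$\operatorname{val}_{d,m}[\Phi]=\sup_{x_1}\inf_{g_1}\cdots\sup_{x_m}\inf_{g_m}\Phi(P).$$

By backward induction, each player has a strategy that comes arbitrarily close to this value. An adversary's guarantee for $m$ rounds also holds for fewer rounds, since dummy queries can be appended.

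**Definition 2.1 (Delayed filter).** Let $\mathcal F$ be a family of convex bodies and $L_0\in\mathcal F$. In epoch $j$, a filter with delay $m$ makes $m$ adaptive queries and obtains their polyhedron $P$. It then selects $L_j\in\mathcal F$ containing $L_{j-1}\cap P$. The *gain* of the epoch is $\log[\operatorname{Vol}(L_{j-1})/\operatorname{Vol}(L_j)]$. If $L_{j-1}\cap P$ has zero volume, the gain is infinite and the filter stops.

Let $N(\varepsilon)$ be the worst-case number of queries until the total gain reaches $d\log(1/\varepsilon)$. The *cost* of the filter is $\limsup_{\varepsilon\to0}N(\varepsilon)/\log(1/\varepsilon)$.

A total gain of $d\log(1/\varepsilon)$ is the usual volume certificate of relative accuracy $\varepsilon$. For convex bodies $K\subseteq L$, the divergence $D_{\mathrm{KL}}(\mathrm{Unif}(K)\,\|\,\mathrm{Unif}(L))$ equals $\log[\operatorname{Vol}(L)/\operatorname{Vol}(K)]$. It is infinite if $K\not\subseteq L$. Hence the forward projection onto ellipsoids is the Löwner ellipsoid.

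If $K$ has Löwner ellipsoid $z+AB$ with $A\succ0$, put $\ell(K)=-\log\det A$. Put $\ell(K)=\infty$ if $K$ has zero volume. Our object of study is

$$G(d,m)=\operatorname{val}_{d,m}\big[\ell(B\cap P)\big].$$

By affine invariance, every epoch of an ellipsoidal filter is a copy of this game. The infimum of the costs of such filters is therefore

$$\mathcal C(d,m)=\frac{dm}{G(d,m)} .$$

**Remark 2.2 (The oracle).** Within one epoch, the answers can be taken to be gradient directions of a convex function. Call a round *fresh* if its query is interior to all half-spaces from earlier fresh rounds, and consult the adversary only in fresh rounds. In any other round, repeat the normal of the earliest fresh half-space whose interior misses the query. This does not shrink $P$. For small $\eta>0$ and weights $\omega_1\gg\omega_2\gg\cdots>0$, the gradient of

$$f(x)=\max_{s\text{ fresh}}\ \omega_s\,[\,g_s^\top(x-x_s)+\eta\,]$$

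at each query is a positive multiple of the answer. Indeed, the piece that supplied the answer is positive there, earlier pieces are negative, and later pieces are negligible.

Across epochs, the adversary is an adaptive separation oracle. Our lower bounds on cost concern the volume certificate in that model. They do not bound the first time a good point of one fixed function is queried.

### 2.2 The rate without projection

Define

$$\kappa=\inf_{d,m\ge1}\ \frac1m\operatorname{val}_{d,m}\big[-\log\gamma_d(P)\big].$$

We say that a rule for choosing $m$ queries has *rate $a$ on $RB$* if it guarantees

$$\operatorname{Vol}(P\cap RB)\le e^{-am}\,(2\pi eR^2/d)^{d/2}. \tag{2.1}$$

The last factor is an upper bound on $\operatorname{Vol}(RB)$. By Grünbaum's inequality, the center of gravity method started from $RB$ has rate $\kappa_0$.

**Proposition 2.3 (Optimal rate).**

1. We have $\kappa_0\le\kappa\le\log2$.
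2. For all $d$, $m$, $R>0$ and $a<\kappa$, some rule has rate $a$ on $RB$.
3. For every $\delta>0$ and all sufficiently large $k$, there is $c>0$ with the following property. For every $n$, an adversary for $n$ rounds in $\mathbb R^k$ can guarantee that $B^k\cap P$ contains a ball of radius $c\,e^{-(\kappa+\delta)n/k}$.

See Appendix B for the proof. Parts 2 and 3 show that the best method with no projection at all has cost $(1+o(1))\,d/\kappa$ as $d\to\infty$. In other words, $1/\kappa$ is the sharp high-dimensional constant in the classical bound $\Theta(d\log(1/\varepsilon))$ for convex feasibility.

## 3 Delayed filtering with a shrunken prior

When the gain of an epoch is small, the next ellipsoid is close to the current one. The learner should therefore search for the *center of the next ellipsoid*, which lies in a much smaller region than the optimum does. Two lemmas make this precise. The first gives every convex body a substantial core near the center of its Löwner ellipsoid.

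**Lemma 3.1.** If a convex body $K$ has Löwner ellipsoid $z+AB$, then

$$\operatorname{Vol}\Big(K\cap\Big(z+\frac{1}{2\sqrt d}AB\Big)\Big)\ge d^{-d}\det A .$$

If in addition $K\subseteq B$, then

$$\|z\|^2+\operatorname{tr}(A^2)/d\le1. \tag{3.1}$$

The second lemma locates this core. For $\lambda\ge1$, define

$$R_\lambda=\sqrt{\tfrac32\min\{\lambda/d,\,1\}} .$$

**Lemma 3.2.** Suppose that $z\in\mathbb R^d$ and $A\succ0$ satisfy (3.1) and $-\log\det A\le F_d(\lambda)$. Then $\|z\|+\|A\|/(2\sqrt d)\le R_\lambda$.

It thus suffices to leave so little volume in $R_\lambda B$ that the core cannot fit.

> **Algorithm 1: Delayed ellipsoid method**
>
> **Input:** An ellipsoid $L_0$, a delay $m$, a rate $a$ and a parameter $\lambda\ge1$.
>
> **For** $j=1,2,\dots$:
>
> - **Step 1.** Choose affine coordinates in which $L_{j-1}=B$.
> - **Step 2.** Make $m$ queries by a rule of rate $a$ on $R_\lambda B$, and obtain $P$.
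> - **Step 3.** Let $L_j$ be the Löwner ellipsoid of $B\cap P$.

The shrunken prior only guides the queries. Step 3 uses all of $B\cap P$, so no candidate optimum is lost.

Löwner ellipsoids of sets given by inequalities are difficult to compute, so we also offer a relaxed Step 3. Write $H_t=\{x: b_t+a_t^\top x\ge0\}$ and solve the convex program

$$\begin{aligned}
\max_{z,\,X}\quad&\log\det\begin{pmatrix}1&z^\top\\ z&X\end{pmatrix}\\
\text{subject to}\quad& X\succeq zz^\top,\quad \operatorname{tr}X\le1,\quad \|b_tz+Xa_t\|\le b_t+a_t^\top z\quad(1\le t\le m).
\end{aligned} \tag{3.2}$$

Then take $L_j=z+AB$ with $A=[d(X-zz^\top)]^{1/2}$.

**Theorem 3.3 (Gain of Algorithm 1).**

1. If $\lambda=e^{2a\tau}/52\ge1$, every epoch gains at least $F_d(\lambda)$.
2. The relaxed step returns an ellipsoid containing $B\cap P$. With this step and $\lambda=e^{2a\tau}/[52(1+\tau)]\ge1$, every epoch gains at least $F_d(\lambda)/2$.

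The proofs for this section are in Appendix C.

**Remark 3.4 (An explicit version).** With $a=\kappa_0$, Step 2 is simply the center of gravity method started from $R_\lambda B$. Its centroids can be approximated by random walks (Bertsimas and Vempala, 2004). Rules with rate close to $\kappa$ exist by Proposition 2.3, but we make no claim about their running time.

## 4 Theoretical analysis of the delay

We now show that no ellipsoidal filter does substantially better.

**Theorem 4.1 (Gain between two projections).** Let $d\ge2$ and $m\ge1$.

1. There is a universal constant $C$ such that $\dfrac{m}{2(d+1)}\le G(d,m)\le C\tau e^{9\tau}$.
2. We have $G(d,m)\ge F_d\big(e^{2\kappa\tau}/52\big)$.
3. For every $\delta>0$ there is $C_\delta$ such that $G(d,m)\le F_d\big(C_\delta\,e^{2(\kappa+\delta)\tau}\big)$ whenever $d\ge C_\delta$.

Parts 2 and 3 give the formula in the abstract. In terms of cost, there are three regimes.

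**Corollary 4.2 (Cost).** Let $m_*=(d\log d)/(2\kappa)$ and $d\to\infty$.

1. If $m=O(d)$, then $\mathcal C(d,m)=\Theta(d^2)$.
2. If $m/m_*\to\beta\in(0,1]$, then $\mathcal C(d,m)=d^{\,2-\beta+o(1)}$.
3. If $m/m_*\to\beta\in(1,\infty)$, then $\mathcal C(d,m)=(1+o(1))\,\dfrac{\beta}{\beta-1}\cdot\dfrac d\kappa$.

The critical delay $m_*$ lies between $0.72\,d\log d$ and $1.10\,d\log d$. Beyond it, each projection erases the work of $(1+o(1))m_*$ queries. The relaxed step attains the same exponent in the second regime and loses at most a factor $2+o(1)$ in the third.

To bound $G$ from above, the adversary preserves a sheared orthant

$$C_w=\operatorname{cone}\{e_1+w,\dots,e_d+w\},\qquad \mathbf 1^\top w=0,$$

while concealing the shear $w$. It splits $w$ into many blocks of constant size and answers each query using only one block.

**Lemma 4.3 (Concealing a shear).** Suppose that an adversary for $n$ rounds in $\mathbb R^k$ can guarantee that $B^k\cap P$ contains a ball of radius $r$. Let $d>k$, $b=\lfloor d/(k+1)\rfloor$, $\delta\in(0,1)$ and $m\le(1-\delta)bn$. Then an adversary for $m$ rounds in $\mathbb R^d$ can guarantee $P\supseteq C_w$ for some $w\perp\mathbf 1$ with

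$$\|w\|^2\le\frac1{\delta^2br^2}.$$

**Lemma 4.4 (Effect of a shear).** If $w\perp\mathbf 1$, then $\ell(B\cap C_w)\le F_d\big(43(1+d\|w\|^2)\big)$.

For $m=O(d)$, a shear of length $O(d^{-1/2})$ suffices. The posterior may then occupy an exponentially small fraction of the ball, while its Löwner ellipsoid still has a constant fraction of the ball's volume. The proofs are deferred to Appendix D.

## 5 Variants and new insights

The results of this section are proved in Appendix E.

### 5.1 Querying the posterior mean

The most literal interpolation between the two classical methods queries the centroid of the current posterior and takes the Löwner ellipsoid every $m$ rounds. Let $G_{\rm mean}(d,m)$ be its worst-case gain per epoch.

**Theorem 5.1.** If $m\le\frac12d\log d$, then $G_{\rm mean}(d,m)\le4m/d$, so the cost is at least $d^2/4$. For every $m$, we have $G_{\rm mean}(d,m)\ge\kappa_0m-\frac d2\log(2\pi ed)$.

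At $m=\lfloor\frac12d\log d\rfloor$, the explicit version of Algorithm 1 costs $O(d^{2-\kappa_0}\log d)=O(d^{1.55})$. The two filters differ only in the radius of the prior used for querying. Shrinking that prior saves a polynomial factor.

### 5.2 Keeping some cuts

One may try to soften the projection by retaining the most useful cuts. Let $\mathcal F_q$ consist of the convex bodies that are intersections of an ellipsoid with at most $q$ arbitrary half-spaces.

**Theorem 5.2.** Let $n=d-q-1\ge2$, and let $U$ be any upper bound on $G(n,m)$ supplied by Theorem 4.1. Every filter with family $\mathcal F_q$ and delay $m$ has cost at least $dm/U$. In particular, its cost is $\gtrsim dn\,e^{-9m/n}$. This holds even if every half-space returned by the adversary must contain a prescribed point $x^*$.

For $q=o(d)$, all three regimes of Corollary 4.2 are unchanged. If $q/d$ stays below a constant less than one and $m=O(d)$, the cost remains of order $d^2$.

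### 5.3 Projecting onto simplices

Without delay, the simplex method of Yamnitsky and Levin (1982) has the cost guarantee $O(d^3)$, which is weaker than that of the ellipsoid method. A linear delay reverses the comparison. The next statement follows quickly from Vaaler's (1979) theorem.

**Proposition 5.3.** Consider the filter that queries the posterior mean and projects onto simplices. If $m\ge20d$, every epoch gains at least $m/6$, so the cost is at most $6d$.

At delay $20d$, simplices therefore beat every ellipsoidal filter by a factor of order $d$.

## 6 Discussion

We determined how the progress of an ellipsoidal filter depends on the delay between projections. The answer also separates two roles of a belief. It must cover the optimum, and it must guide the queries. When the belief is about to be compressed, a much narrower distribution is better for the second role.

Several questions remain. First, our law is sharp in terms of $\kappa$, but we only locate that constant in $[\kappa_0,\log2]$. Second, Theorem 5.2 is silent once the number of retained cuts reaches the dimension, while a sufficiently large multiple of $d$ gives the optimal order (Vaidya, 1996). The transition in between is open. Finally, one can ask for the optimal delay for other families, such as parallelotopes.

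## Appendix A Tools

We use the following published results.

- **John (1948).** If $B$ is the Löwner ellipsoid of a convex body $K$, there are unit vectors $u_i\in K$ and weights $c_i>0$ with $\sum c_iu_i=0$ and $\sum c_iu_iu_i^\top=I$. In particular, $\sum c_i=d$. Also, every convex body contains an ellipsoid whose $d$-fold dilation about its center contains the body.
- **Grünbaum (1960); Lovász and Vempala (2007).** Under a log-concave density, a half-space whose boundary passes through the mean has probability in $[1/e,\,1-1/e]$.
- **Vaaler (1979).** Every $d$-dimensional linear section of $[-1,1]^M$ has volume at least $2^d$. Equivalently, if $V\in\mathbb R^{M\times d}$ has rank $d$, then $\operatorname{Vol}\{x:\|Vx\|_\infty\le1\}\ge2^d\det(V^\top V)^{-1/2}$.
- **Klartag (2007).** For all $p\ge1$ and $\eta>0$ there is $D$ with the following property. If $X$ is uniform on a convex body in $\mathbb R^D$, some affine surjection $\pi:\mathbb R^D\to\mathbb R^p$ satisfies $|\mathbb P(\pi(X)\in S)-\gamma_p(S)|\le\eta$ for all Borel sets $S$.

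The next lemma is the familiar duality with optimal design (Titterington, 1975).

**Lemma A.1.** For a convex body $K\subset\mathbb R^d$, we have $e^{-2\ell(K)}=\max\det(d\operatorname{Cov}X)$, where the maximum is over random vectors $X\in K$.

*Proof.* Let $z+AB$ be the Löwner ellipsoid. Since $\|A^{-1}(X-z)\|\le1$, the covariance of $A^{-1}X$ has trace at most one. The AM–GM inequality gives $\det(d\operatorname{Cov}X)\le(\det A)^2$. Now apply John's theorem to $A^{-1}(K-z)$. Taking $X=z+Au_i$ with probability $c_i/d$ gives equality. ∎

**Lemma A.2.** Suppose that a convex body $K$ contains $0$, a point $p$, and the points $e_i/\rho_i$ for some $\rho_1,\dots,\rho_d>0$. Then

$$\ell(K)\le\sum_i\log\rho_i+\frac12\log(2ed)-\log\max\Big\{1,\ \frac12\sum_i\rho_ip_i\Big\}.$$

*Proof.* If $X$ is uniform on the vertices of a simplex of volume $V$, then

$$\det(d\operatorname{Cov}X)=\frac{d^d\,(d!\,V)^2}{(d+1)^{d+1}}\ge\frac{(d!\,V)^2}{2ed}.$$

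Take the vertices $e_i/\rho_i$ together with either $0$ or $p$. These choices make $d!\,V\prod_i\rho_i$ equal to $1$ and $|1-s|$ respectively, where $s=\sum_i\rho_ip_i$. Since $\max\{1,|1-s|\}\ge\max\{1,s/2\}$, Lemma A.1 finishes the proof. ∎

## Appendix B Proof of Proposition 2.3

**Part 1.** A Gaussian restricted to a polyhedron is log-concave. Querying its mean in every round gives $\gamma_d(P)\le e^{-\kappa_0m}$, so $\kappa\ge\kappa_0$. For $d=m=1$, the adversary can keep half of the mass, so $\kappa\le\log2$.

**Part 2.** By the definition of $\kappa$ and scaling, the learner can force $P$ to have mass at most $e^{-am}$ under $N(0,R^2I/d)$. The density of this distribution is at least $(2\pi eR^2/d)^{-d/2}$ on $RB$. This gives (2.1). It also shows that $\operatorname{Vol}(RB)\le(2\pi eR^2/d)^{d/2}$.

**Part 3.** We proceed in three steps.

*Step 1: preserving volume.* By the definition of $\kappa$, there are $p$, $n_0$, $\eta>0$ and an adversary for $n_0$ rounds in $\mathbb R^p$ that guarantees

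$$\gamma_p(P)\ge e^{-(\kappa+\delta)n_0}+\eta .$$

Take $D$ from Klartag's theorem. Given a convex body in $\mathbb R^D$ and its map $\pi$, answer a query $x$ by passing $\pi(x)$ to this adversary and pulling back its half-space. After $n_0$ rounds, at least a fraction $e^{-(\kappa+\delta)n_0}$ of the body remains. The remainder is again a convex body, so the procedure can be repeated.

*Step 2: returning to a box.* By a box we mean a product of intervals in some orthonormal coordinates. By John's theorem, a convex body in $\mathbb R^D$ contains a box with at least a fraction $D^{-3D/2}$ of its volume. Choose a multiple $n_1$ of $n_0$ with $e^{-\delta n_1}\le D^{-3D/2}$, and put $\theta=e^{-(\kappa+2\delta)n_1}$. From any box $T\subset\mathbb R^D$, the adversary can then answer $n_1$ queries and preserve a box $T'\subseteq T$ with $\operatorname{Vol}(T')\ge\theta\operatorname{Vol}(T)$. We call this a *stage*.

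Suppose that all sides of $T$ are at least $s$. Any unit vector has a coordinate of size at least $D^{-1/2}$ along the axes of $T$. Hence a slab of width $h$ contains at most a fraction $h\sqrt D/s$ of $T$. It follows that all sides of $T'$ are at least $\theta s/\sqrt D$.

*Step 3: balancing the sides.* Let $k>D$, $J=\lceil n/n_1\rceil$ and

$$s=\big(k^{-k/2}\theta^J\big)^{1/(k-D)}\le k^{-1/2}.$$

Start from a cube of side $2/\sqrt k$ inside $B^k$. Choose $D$ sides of length at least $s$, run a stage in their span, and leave the other sides unchanged. Repeat this $J$ times.

The required sides always exist. Otherwise, since all sides are at most $2$, the volume would be less than

$$2^Ds^{k-D}\le(2/\sqrt k)^k\,\theta^J ,$$

which is impossible after fewer than $J$ stages.

Every side of the final box is at least $\theta s/\sqrt D$. So the box contains a ball of radius $c\,e^{-(\kappa+2\delta)n/(k-D)}$, where $c>0$ does not depend on $n$. For large $k$, we have $(\kappa+2\delta)/(k-D)\le(\kappa+3\delta)/k$. Replacing $\delta$ by $\delta/3$ completes the proof. ∎

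## Appendix C Proofs of Section 3

### C.1 Proof of Lemma 3.1

Apply John's theorem to $K'=A^{-1}(K-z)$ and consider the zonotope

$$Z=\Big\{\frac1d\sum_ic_i\theta_iu_i:\ 0\le\theta_i\le1\Big\}.$$

The coefficients $c_i\theta_i/d$ sum to at most one, and $0=\sum c_iu_i/d\in K'$. Thus $Z\subseteq K'$.

We may replace each $\theta_i$ by $\theta_i-\frac12$ without changing the point. For a unit vector $v$, Cauchy–Schwarz gives $\sum c_i|u_i^\top v|\le\sqrt d$. Hence $Z\subseteq B/(2\sqrt d)$.

For a set $I$ of $d$ indices, let $c_I=\prod_{i\in I}c_i$ and $D_I=|\det(u_i)_{i\in I}|\le1$. Following Ball (1991), the volume formula for zonotopes and the Cauchy–Binet formula yield

$$d^d\operatorname{Vol}(Z)=\sum_Ic_ID_I\ge\sum_Ic_ID_I^2=\det\Big(\sum_ic_iu_iu_i^\top\Big)=1 .$$

The set $z+AZ$ proves the first claim. For the second, average the inequalities $\|z+Au_i\|^2\le1$ with weights $c_i/d$. ∎

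### C.2 Proof of Lemma 3.2

Let $y_1,\dots,y_d$ be the eigenvalues of $A^2$. For $y>0$, the quantity $y-1-\log y$ is nonnegative and at least $y/2-\log2$. Therefore

$$\frac{\|A\|^2}2-\log2\le\sum_i(y_i-1-\log y_i)\le-d\|z\|^2+2F_d(\lambda)\le-d\|z\|^2+\lambda-1 .$$

So $d\|z\|^2+\|A\|^2/2\le\lambda$. By (3.1), the same quantity is at most $d$. Cauchy–Schwarz now gives

$$\Big(\|z\|+\frac{\|A\|}{2\sqrt d}\Big)^2\le\frac3{2d}\Big(d\|z\|^2+\frac{\|A\|^2}2\Big)\le R_\lambda^2 .\qquad∎$$

### C.3 Proof of Theorem 3.3

We may assume that $K=B\cap P$ has positive volume. Since $(1+\lambda/d)\min\{\lambda,d\}\le2\lambda$, we have

$$2\pi e\,dR_\lambda^2\,e^{2F_d(\lambda)/d}\le6\pi e\lambda<52\lambda .$$

Together with (2.1), this implies

$$\operatorname{Vol}(P\cap R_\lambda B)<d^{-d}e^{-F_d(\lambda)}\big(52\lambda e^{-2a\tau}\big)^{d/2}. \tag{C.1}$$

**Part 1.** Suppose that $\ell(K)\le F_d(\lambda)$. Lemmas 3.1 and 3.2 show that $\operatorname{Vol}(P\cap R_\lambda B)\ge d^{-d}e^{-F_d(\lambda)}$. This contradicts (C.1), because $52\lambda e^{-2a\tau}=1$.

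**Part 2.** The feasible set of (3.2) is compact and convex. It contains $(x,xx^\top)$ for every $x\in K$, and hence the moments of $\mathrm{Unif}(K)$. So a maximizer exists and has $\Sigma=X-zz^\top\succ0$.

The derivative of the objective in the direction of $(x,xx^\top)$ is $(x-z)^\top\Sigma^{-1}(x-z)-d$. It is nonpositive for $x\in K$, which proves $K\subseteq z+AB$. The trace constraint is exactly (3.1).

Suppose that the gain $-\log\det A$ is at most $F_d(\lambda)/2$. Write $s_t(x)=b_t+a_t^\top x$. The last constraint in (3.2) reads $\|s_t(z)z+\Sigma a_t\|\le s_t(z)$. Since $\|z\|\le1$, it gives $\|\Sigma a_t\|\le2s_t(z)$.

Let $u_t=\Sigma a_t/\|\Sigma a_t\|$, let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $\Sigma$, and define

$$Y=\{y:\ |u_t^\top y|\le1\text{ for all }t,\ \ |v_i^\top y|\le1\text{ for all }i\}.$$

For $y\in Y$, we have

$$s_t\big(z+\tfrac12\Sigma y\big)\ge s_t(z)-\tfrac12\|\Sigma a_t\|\ge0,\qquad \|\Sigma y\|^2\le\operatorname{tr}(\Sigma^2)\le\|\Sigma\|=\|A\|^2/d .$$

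By Lemma 3.2, $z+\frac12\Sigma Y\subseteq P\cap R_\lambda B$. Vaaler's theorem and AM–GM give

$$\operatorname{Vol}(Y)\ge2^d\det\Big(I+\sum_tu_tu_t^\top\Big)^{-1/2}\ge2^d(1+\tau)^{-d/2}.$$

Finally, $\det\Sigma=d^{-d}(\det A)^2\ge d^{-d}e^{-F_d(\lambda)}$. Hence

$$\operatorname{Vol}(P\cap R_\lambda B)\ge d^{-d}e^{-F_d(\lambda)}(1+\tau)^{-d/2}.$$

This contradicts (C.1), because now $52\lambda e^{-2a\tau}=1/(1+\tau)$. ∎

## Appendix D Proofs of Section 4

### D.1 Proof of Lemma 4.3

Partition the coordinates into blocks $I_1,\dots,I_b$ of size $k+1$ and a possibly empty remainder $I_0$. Put

$$h_j(x)=\mathbf 1_{I_j}^\top x,\qquad S(x)=\mathbf 1^\top x,\qquad \mu=\frac1{\delta b}.$$

For $j\ge1$, let $W_j$ be the $k$-dimensional space of vectors that are supported on $I_j$ and sum to zero. In each $W_j$, run a copy of the given adversary, scaled to the ball of radius $\mu/r$.

**The strategy.** Let $x$ be a query. If $S(x)\le0$, answer $-\mathbf 1$. Otherwise, if $h_j(x)<0$ for some $j\ge0$, answer $-\mathbf 1_{I_j}$.

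In the remaining case, fewer than $\delta b$ blocks have $h_j(x)>\mu S(x)$. Also, at most $(m-1)/n<(1-\delta)b$ copies have been consulted $n$ times. So some block $j\ge1$ has $h_j(x)\le\mu S(x)$ and has been consulted fewer than $n$ times.

Pass the orthogonal projection of $x/S(x)$ onto $W_j$ to that copy. Let $u\in W_j$ be its answer, normalized to unit length. Return

$$g=u-\mathbf 1_{I_j}-\xi\mathbf 1,\qquad\text{where}\qquad\xi=\frac{u^\top x-h_j(x)}{S(x)} .$$

Then $g^\top x=0$. Moreover $g\ne0$, because $g^\top u=1$.

**The shear.** At the end, copy $j$ has preserved a ball of radius $\mu$ in $W_j$, whose center $w_j$ satisfies $\|w_j\|\le\mu/r$. Let $w=\sum_jw_j$. Then $h_j(w)=0$ for all $j\ge0$, and

$$\|w\|^2\le\frac{b\mu^2}{r^2}=\frac1{\delta^2br^2}.$$

The functions $S$ and $h_j$ are nonnegative on $C_w$. Hence the half-spaces of the first two kinds contain $C_w$.

For an answer of the third kind, the point $w_j+\mu u$ survives the cut made by copy $j$. Thus

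$$u^\top w\le\frac{u^\top x}{S(x)}-\mu\le\xi .$$

Since $u$ is a unit vector supported on $I_j$, every coordinate of $u-\mathbf 1_{I_j}$ is nonpositive. For each $i$,

$$g^\top(e_i+w)=(u-\mathbf 1_{I_j})_i+u^\top w-\xi\le0 .$$

So this half-space also contains $C_w$. ∎

### D.2 Proof of Lemma 4.4

Let $\lambda=1+d\|w\|^2$ and $M=I+w\mathbf 1^\top$. Then $\det M=1$ and $Me_i=e_i+w$. Hence $\ell(B\cap C_w)=\ell(K)$, where $K=\{x\ge0:\|Mx\|\le1\}$.

The body $K$ contains $0$ and the points $e_i/\rho_i$, where $\rho_i=\|e_i+w\|$. Since $\|M\mathbf 1\|^2=d\lambda$, it also contains $p=\mathbf 1/\sqrt{d\lambda}$. We have

$$\sum_i\rho_i\ge\sum_i(1+w_i)=d,\qquad\sum_i\log\rho_i\le\frac d2\log\Big(\frac1d\sum_i\rho_i^2\Big)=F_d(\lambda).$$

With $v=\min\{\lambda,d\}\ge1$, Lemma A.2 gives

$$\ell(K)\le F_d(\lambda)+\tfrac12\log(8ev).$$

On the other hand, concavity of the logarithm yields

$$F_d(43\lambda)-F_d(\lambda)=\frac d2\log\Big(1+\frac{42\lambda}{d+\lambda-1}\Big)\ge\frac d2\log\Big(1+\frac{21v}d\Big)\ge\frac v2\log22 .$$

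The claim follows from $22^v\ge22v\ge8ev$. ∎

### D.3 Proof of Theorem 4.1

**Lower bounds.** The learner can simulate $m$ steps of the ellipsoid method. Each reduces the log-volume by at least $1/(2d+2)$ (Bland, Goldfarb and Todd, 1981). This proves the lower bound in Part 1.

Part 2 is trivial if $e^{2\kappa\tau}\le52$. Otherwise, combine Theorem 3.3 with Proposition 2.3 and let $a\uparrow\kappa$.

**Upper bounds.** For each claimed bound $U$, we prove a stronger statement, which is also used in Appendix E.2:

$$\text{the adversary can ensure that $P$ contains a closed convex cone $C$ with } \ell(B\cap C)\le U. \tag{D.1}$$

*Part 1 with $\tau\le1/2$.* Answer with a unit vector $g_t$ orthogonal to all previous answers, and choose its sign so that $g_t^\top x_t\ge0$. After a rotation, $P$ contains $C=\mathbb R_+^m\times\mathbb R^{d-m}$.

Let $X$ equal $e_i$ with probability $1/d$ for each $i\le m$, and each of $\pm e_i$ with probability $1/(2d)$ for $i>m$. Then $\det(d\operatorname{Cov}X)=1-\tau$. By Lemma A.1,

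$$\ell\big(B\cap(\mathbb R_+^m\times\mathbb R^{d-m})\big)\le-\tfrac12\log(1-\tau)\le\tau. \tag{D.2}$$

*Part 1 with $\tau>1/2$.* In dimension $k=1$, keeping the longer subinterval preserves a ball of radius $r=2^{-n}$. Apply Lemma 4.3 with $\delta=1/2$, $b=\lfloor d/2\rfloor\ge d/3$ and $n=\lceil2m/b\rceil\le6\tau+1$. This gives

$$d\|w\|^2\le12\cdot4^n\le48e^{9\tau}.$$

By Lemma 4.4 and $F_d(\lambda)\le\lambda/2$, we obtain $\ell(B\cap C_w)\lesssim e^{9\tau}\lesssim\tau e^{9\tau}$.

*Part 3.* Fix $\eta\in(0,1/2)$. Take $k\ge1/\eta$ and $c$ from Proposition 2.3, with $\eta$ in place of $\delta$. For $d\ge(k+1)/\eta$, the number $b=\lfloor d/(k+1)\rfloor$ satisfies $bk\ge(1-\eta)^2d$.

Let $n=\lceil m/((1-\eta)b)\rceil$, so that $n/k\le(1-\eta)^{-3}\tau+1$. Apply Lemma 4.3 with $\delta=\eta$ and $r=c\,e^{-(\kappa+\eta)n/k}$. We get

$$d\|w\|^2\le C'_\eta\exp\big(2(\kappa+\eta)(1-\eta)^{-3}\tau\big),$$

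where $C'_\eta$ depends only on $\eta$. Choose $\eta$ so that $(\kappa+\eta)(1-\eta)^{-3}\le\kappa+\delta$, and apply Lemma 4.4. ∎

### D.4 Proof of Corollary 4.2

Part 1 of Theorem 4.1 gives $d^2e^{-9\tau}/C\le\mathcal C(d,m)\le2d(d+1)$. This proves the first claim.

If $m/m_*\to\beta>0$, then $e^{2\kappa\tau}=d^{\beta+o(1)}$. Since $\delta$ is arbitrary, Parts 2 and 3 give $G(d,m)=F_d(d^{\beta+o(1)})$. This equals $d^{\beta+o(1)}$ when $\beta\le1$, and $(1+o(1))\frac{\beta-1}2d\log d$ when $\beta>1$. Substituting into $\mathcal C(d,m)=dm/G(d,m)$ finishes the proof. ∎

## Appendix E Proofs of Section 5

### E.1 Proof of Theorem 5.1

**Upper bound.** For $t\le d$, the adversary answers $g_t=-e_t$. By reflection symmetry, the $t$-th coordinate of the centroid $x_t$ is zero. Thus $H_t=\{x:e_t^\top x\ge0\}$. For $t>d$, it answers $g_t=\mathbf 1$. Let $K=B\cap P$.

If $m\le d/2$, the claim follows from (D.2). If $m>d/2$, we show that $K$ contains

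$$K_h=\{x\in B:\ x\ge0,\ \mathbf 1^\top x\le h\}\qquad\text{for some }h\in[\sqrt d\,e^{-\tau},\sqrt d\,].$$

For $m\le d$, take $h=\sqrt d$. For $m>d$, we have $K=K_h$ with $h=\mathbf 1^\top x_m\le\sqrt d$. The first $d$ cuts each halve the volume, and each later cut keeps at least a fraction $1/e$. Since $\operatorname{Vol}(B)\ge(2/\sqrt d)^d$,

$$\frac{h^d}{d!}\ge\operatorname{Vol}(K)\ge2^{-d}e^{-(m-d)}\Big(\frac2{\sqrt d}\Big)^d .$$

The bound $d!\ge(d/e)^d$ gives $h\ge\sqrt d\,e^{-\tau}$.

The assumption $m\le\frac12d\log d$ ensures $h\ge1$. So $K$ contains $0$, every $e_i$, and $p=(h/d)\mathbf 1$. By Lemma A.2 and $\tau>1/2$,

$$\ell(K)\le\tfrac12\log(8ed)-\log h\le\tau+\tfrac12\log(8e)\le4\tau .$$

**Lower bound.** Against any adversary, Lemma 3.1 and Grünbaum's inequality give

$$d^{-d}e^{-\ell(K)}\le\operatorname{Vol}(K)\le e^{-\kappa_0m}(2\pi e/d)^{d/2}.$$

Taking logarithms proves the claim. ∎

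### E.2 Proof of Theorem 5.2

Consider an epoch that starts from $L\in\mathcal F_q$. Differences of $\ell$ are affine invariant, so we may assume that the ellipsoid defining $L$ is $B$. Let $W$ be an $n$-dimensional subspace orthogonal to $x^*$ and to the normals of the retained half-spaces.

The adversary projects each query onto $W$ and plays the strategy in (D.1) there. All resulting half-spaces contain $W^\perp\times C$, where $\ell(B^n\cap C)\le U$. In particular, they contain $x^*$. We claim that

$$\ell\big(L\cap(W^\perp\times C)\big)\le\ell(L)+U. \tag{E.1}$$

Let $(Y,X)\in W^\perp\times W$ attain the maximum in Lemma A.1 for $L$, and put $\sigma^2=\mathbb E\|X\|^2/n$. Below, $\operatorname{Cov}$ of a pair denotes the covariance matrix of the stacked vector. Fischer's inequality and AM–GM give

$$\det\operatorname{Cov}(Y,X)\le\det\operatorname{Cov}(Y)\cdot\sigma^{2n}.$$

Independently, let $Z$ attain the maximum for $B^n\cap C$, and set $X'=\|X\|Z$. Then $(Y,X')\in L\cap(W^\perp\times C)$, because $\|X'\|\le\|X\|$ and the retained half-spaces only constrain $Y$. Conditioning on $(Y,X)$ shows that

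$$\operatorname{Cov}(Y,X')=\operatorname{Cov}\big(Y,\ \|X\|\,\mathbb EZ\big)+\begin{pmatrix}0&0\\0&n\sigma^2\operatorname{Cov}Z\end{pmatrix}.$$

Taking the Schur complement of $\operatorname{Cov}(Y)$, we obtain

$$\det\operatorname{Cov}(Y,X')\ge\det\operatorname{Cov}(Y)\cdot\sigma^{2n}\det(n\operatorname{Cov}Z)\ge e^{-2U}\det\operatorname{Cov}(Y,X).$$

Lemma A.1 now yields (E.1).

By induction, $\ell(L_j)\le\ell(L_0)+jU$. Lemma 3.1 gives $\operatorname{Vol}(L_j)\ge d^{-d}e^{-\ell(L_0)-jU}$. So the total gain of $j$ epochs is at most $jU$ plus a quantity independent of $j$. Hence the cost is at least $dm/U$. ∎

### E.3 Proof of Proposition 5.3

Let $L$ be the current simplex and $K=L\cap P$. By Grünbaum's inequality, $0<\operatorname{Vol}(K)\le e^{-\kappa_0m}\operatorname{Vol}(L)$. The polytope $K$ is defined by $M=m+d+1\le(\tau+2)d$ inequalities.

Move the origin to the point of $K$ that maximizes the product of the slacks, and rescale the inequalities. Then

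$$K=\{x:\ 1+v_i^\top x\ge0,\ 1\le i\le M\},\qquad\sum_iv_i=0 .$$

In particular, the slacks always sum to $M$. Let $V$ have rows $v_i^\top$, and let $I$ be a set of $d$ rows maximizing $\Delta=|\det V_I|$. The simplex

$$L'=\Big\{x:\ 1+v_i^\top x\ge0\ \ (i\in I),\quad\sum_{i\in I}(1+v_i^\top x)\le M\Big\}$$

contains $K$ and has volume $M^d/(d!\,\Delta)$.

Since $K\supseteq\{x:\|Vx\|_\infty\le1\}$, Vaaler's theorem and the Cauchy–Binet formula give $\operatorname{Vol}(K)\ge2^d\binom Md^{-1/2}/\Delta$. Both $M^d/d!$ and $\binom Md$ are at most $(eM/d)^d$. Hence

$$\frac{\operatorname{Vol}(L')}{\operatorname{Vol}(K)}\le2^{-d}\Big(\frac{eM}d\Big)^{3d/2}.$$

The gain is therefore at least

$$d\Big[\kappa_0\tau+\log2-\frac32\log\big(e(\tau+2)\big)\Big].$$

At $\tau=20$, the bracket exceeds $3.7>20/6$. Its derivative exceeds $1/6$ for $\tau\ge20$. So the gain is at least $m/6$. ∎
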